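# A Short Proof of Higher-Order Mond-Weir Type Strong Duality for Cone-Convex Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong duality theorem of He, Wang, Wen, Zhang and Li for Benson proper efficient solutions. The theorem concerns cone-convex set-valued problems in which the objective cone has a compact base and the constraint holds throughout the underlying set. We show that a nonzero positive functional supports a convex epigraph exactly when the higher-order weak adjacent epiderivative has nonempty domain and the functional is nonnegative on its values. Strong duality then follows from one separation, without the original weak domination hypothesis. The dual problem is posed at points where the epiderivative has nonempty domain. This convention is implicit in the original formulation, and the theorem is false without it.

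**Keywords:** set-valued optimization; weak adjacent epiderivative; Mond-Weir duality; Benson proper efficiency; supporting functional

## 1. Introduction

Mond-Weir type duals of set-valued optimization problems have been built from many kinds of derivatives. Li, Teo and Yang [2] worked with higher-order contingent derivatives, Chen, Li and Teo [3] with higher-order weak epiderivatives, and Anh [4] with Studniarski derivatives. He et al. [1] defined a higher-order weak adjacent epiderivative that needs no lower-order directions. Their main result, [1, Theorem 3], is strong duality for Benson proper efficient solutions. Later work treats other derivatives and duals (see, for example, Tang and Yu [5]), but we know of no other proof of this theorem.

The proof in [1] first derives a necessary condition by means of interior tangent cones. It then applies a cone separation theorem of Dauer and Saleh [6], builds a second auxiliary cone, proves that this cone is pointed, computes its interior, and separates again. Its last step invokes a weak duality theorem for maps that decrease along rays, a property that the hypotheses of the strong duality theorem do not imply (Example 1).

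We separate before differentiating. One elementary equivalence, Proposition 1, identifies the derivative constraint of the dual with a support inequality for the convex epigraph. One implication gives dual feasibility and the other gives maximality. This avoids the auxiliary cones, repairs the last step, and removes the weak domination hypothesis. No result of [1] is used. Throughout, a dual feasible point must be one at which the epiderivative has nonempty domain; see Remark 2 and Example 2.

Several ingredients are classical. Linear scalarization of properly efficient points with respect to a cone goes back to Borwein [7] and Benson [8], and was developed for set-valued maps by Li [9]. Reaching a weakly minimal point by moving along an interior direction of the cone is familiar from the work of Nieuwenhuis [10], Tanino [11], and Gerth and Weidner [12]. We also use the argument that a closed convex set has the same recession directions at each of its points [13, Theorem 8.3]. Rescaling a chord by $t^m$ appears in [1, Proposition 4]; applying the same factor to both coordinates is what lets us drop monotonicity along rays. Our contribution is the combination of these ideas in Proposition 1 and the resulting proof.

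Section 2 fixes the notation. Section 3 proves the equivalence, and Section 4 deduces the duality theorems.

## 2. Preliminaries

Let $X,Y,Z$ be real normed spaces and let $m\ge1$ be an integer. The ordering cones $C\subseteq Y$ and $D\subseteq Z$ are nontrivial, pointed, closed and convex, with nonempty interiors. Put $K:=C\times D$. We write
$$C^+:=\{\nu\in Y^*\mid \nu\ge0\text{ on }C\},\qquad C^{+i}:=\{\nu\in Y^*\mid \nu>0\text{ on }C\setminus\{0\}\},$$
and define $D^+$ and $K^+$ likewise. Every nonzero element of $K^+$ is strictly positive on $\operatorname{int}K$. For a set $S$, let $\operatorname{cone}S:=\{ts\mid t\ge0,\ s\in S\}$.

Let $\emptyset\ne E\subseteq X$, $F:E\to2^Y$ and $G:E\to2^Z$, and put $H(x):=F(x)\times G(x)$. The graph and the epigraph of $H$ are
$$\operatorname{gr}H:=\{(x,p)\mid x\in E,\ p\in H(x)\},\qquad A:=\operatorname{gr}H+(\{0\}\times K).$$

**Definition 1.** For convex $E$, the map $H$ is *$K$-convex on $E$* if
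$$tH(x_1)+(1-t)H(x_2)\subseteq H(tx_1+(1-t)x_2)+K$$
for all $x_1,x_2\in E$ and $t\in[0,1]$. In this case $A$ is convex.

**Definition 2.** The set of *weakly minimal points* of $S\subseteq Y\times Z$ is
$$\operatorname{WMin}_KS:=\{w\in S\mid S\cap(w-\operatorname{int}K)=\emptyset\}.$$
The set $S$ has the *weak domination property* if $S\subseteq\operatorname{WMin}_KS+(\operatorname{int}K\cup\{0\})$.

**Definition 3.** A set $B\subseteq C$ is a *base* of $C$ if $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$.

**Remark 1.** As in [1], a base need not be convex. However, a compact base $B$ can be replaced by its convex hull. Indeed, $C$ contains a closed ball of positive radius. Since $B$ is bounded away from $0$, this ball lies in the compact set $[0,r]B$ for some $r$. By Riesz's theorem $Y$ is finite-dimensional, so $\operatorname{conv}B$ is compact. It omits $0$ because $C$ is pointed.

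We use the standard strict separation theorem. If $Q$ and $N$ are disjoint nonempty convex subsets of $Y$, with $Q$ compact and $N$ closed, then $\sup_Q\nu<\inf_N\nu$ for some $\nu\in Y^*$.

## 3. Higher-Order Weak Adjacent Epiderivatives and Supporting Functionals

Fix $(\tilde x,\tilde p)\in\operatorname{gr}H$. For $t>0$, put
$$A_t:=\{(u,w)\in X\times(Y\times Z)\mid(\tilde x+tu,\ \tilde p+t^mw)\in A\}.$$

**Definition 4** ([1]). The *$m$th-order adjacent set* $T$ of $A$ at $(\tilde x,\tilde p)$ consists of those $(u,w)$ such that, for every sequence $t_n\to0^+$, there are $(u_n,w_n)\in A_{t_n}$ converging to $(u,w)$. Write $P(u):=\{w\mid(u,w)\in T\}$. The *$m$th-order weak adjacent epiderivative* is
$$ED_w^{\flat(m)}H(\tilde x,\tilde p)(u):=\operatorname{WMin}_KP(u),\qquad u\in X.$$
We abbreviate this set to $ED(u)$ and put $\Theta:=\{u\in X\mid ED(u)\neq\emptyset\}$.

Directions range over $X$, as in [3]. The epiderivative is written as a map on $E$ in [1], but it is evaluated there at differences of points of $E$.

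**Proposition 1.** *Let $A$ be convex and $\lambda\in K^+\setminus\{0\}$. The following are equivalent:*

*(a) $\lambda(p-\tilde p)\ge0$ for all $(x,p)\in A$;*

*(b) $\Theta\ne\emptyset$, and $\lambda(w)\ge0$ for all $u\in\Theta$ and $w\in ED(u)$.*

**Proof.** Suppose that (a) holds. Then $\lambda(w)\ge0$ for all $(u,w)\in A_t$ and $t>0$, hence for all $(u,w)\in T$. In particular, $P(0)$ misses $-\operatorname{int}K$. Since $0\in P(0)$, we get $0\in ED(0)$, and (b) follows.

Suppose that (b) holds. Each $A_t$ is convex, contains the origin, and is stable under addition of $\{0\}\times K$. Hence $P(u)+K\subseteq P(u)$ for all $u$. Moreover, $T$ is closed and convex, since it is the zero set of the nonnegative, convex, $1$-Lipschitz function $\limsup_{t\to0^+}\operatorname{dist}(\cdot,A_t)$.

Let $(x,p)\in A$ and $w:=p-\tilde p$. The convexity of $A$ gives
$$\big(t^{m-1}(x-\tilde x),\,w\big)\in A_t\qquad(0<t\le1).$$
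Thus $w\in P(u)$, where $u:=x-\tilde x$ if $m=1$ and $u:=0$ if $m\ge2$.

Choose $e\in\operatorname{int}K$, $u_1\in\Theta$ and $w_1\in ED(u_1)$. The set
$$S:=\{s\ge0\mid w-se\in P(u)\}$$
is closed and contains $0$. It is also bounded. Otherwise, letting $s\to\infty$ in $S$, we would have
$$T\ni\Big(1-\frac1s\Big)(u_1,w_1)+\frac1s\,(u,\,w-se)\longrightarrow(u_1,\,w_1-e),$$
so that $w_1-e\in P(u_1)$, contrary to the weak minimality of $w_1$.

Let $s:=\max S$. Then $w-se\in ED(u)$. Indeed, suppose that $w-se-k\in P(u)$ with $k\in\operatorname{int}K$. Choose $\varepsilon>0$ with $k-\varepsilon e\in K$. Adding this vector gives $w-(s+\varepsilon)e\in P(u)$, contrary to the choice of $s$. By (b),
$$\lambda(p-\tilde p)=\lambda(w-se)+s\lambda(e)\ge0.\qquad\square$$

## 4. Higher-Order Mond-Weir Type Duality

Put $M:=\{x\in E\mid G(x)\cap(-D)\ne\emptyset\}$ and $F(M):=\bigcup_{x\in M}F(x)$. The primal problem is
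$$\text{(SOP)}\qquad\operatorname{Min}_CF(x)\quad\text{s.t.}\quad x\in M.$$
A pair $(x_0,y_0)$ is *feasible* if $x_0\in M$ and $y_0\in F(x_0)$. Directly from the definitions,
$$(x,y,0)\in A\iff x\in M\ \text{ and }\ y\in F(x)+C.\tag{1}$$

**Definition 5.** A feasible pair $(x_0,y_0)$ is a *Benson proper efficient solution* of (SOP) if
$$\operatorname{cl}\operatorname{cone}(F(M)+C-y_0)\cap(-C)=\{0\}.$$

The dual problem (DSOP) of [1] has variables $(\tilde x,\tilde y,\tilde z,\nu,\omega)$, where $(\tilde x,\tilde y,\tilde z)\in\operatorname{gr}H$ is a point at which $\Theta\ne\emptyset$:
$$\begin{aligned}
\max\quad&\tilde y\\
\text{s.t.}\quad&\nu(y)+\omega(z)\ge0\quad\text{for all }u\in\Theta,\ (y,z)\in ED_w^{\flat(m)}H(\tilde x,\tilde y,\tilde z)(u),\\
&\omega(\tilde z)\ge0,\qquad\nu\in C^{+i},\qquad\omega\in D^+.
\end{aligned}$$
A feasible solution with objective value $y_0$ is *maximal* if no feasible solution has $\tilde y-y_0\in C\setminus\{0\}$.

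**Remark 2.** In [1], the condition $\Theta\ne\emptyset$ is not among the numbered constraints. It is implicit in the choice of an element of $\Theta$ when the dual is introduced. We state it explicitly because [1, Theorem 3] is false without it (Example 2).

**Theorem 1** (Weak Duality). *Let $E$ be convex and let $H$ be $K$-convex on $E$. If $(x_0,y_0)$ is feasible for (SOP) and $(\tilde x,\tilde y,\tilde z,\nu,\omega)$ is feasible for (DSOP), then $\nu(y_0)\ge\nu(\tilde y)$.*

**Proof.** The functional $\lambda(y,z):=\nu(y)+\omega(z)$ belongs to $K^+\setminus\{0\}$ and satisfies Proposition 1(b) at $(\tilde x,\tilde y,\tilde z)$. By (1), $(x_0,y_0,0)\in A$. Hence (a) gives $\nu(y_0-\tilde y)\ge\omega(\tilde z)\ge0$. $\square$

**Theorem 2** (Strong Duality). *Let $E$ be convex, $(x_0,y_0,z_0)\in\operatorname{gr}H$ and $z_0\in-D$. Assume that:*

*(i) $H$ is $K$-convex on $E$;*

*(ii) $C$ has a compact base;*

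*(iii) $(x_0,y_0)$ is a Benson proper efficient solution of (SOP);*

*(iv) $G(x)\cap(-D)\ne\emptyset$ for every $x\in E$.*

*Then $(x_0,y_0,z_0,\nu,\omega)$ is a maximal solution of (DSOP), posed as above at points with $\Theta\neq\emptyset$, for some $\nu\in C^{+i}$ and $\omega\in D^+$. One may take $\omega=0$.*

**Proof.** By (1), $F(M)+C$ is a projection of a slice of the convex set $A$. Therefore
$$N:=\operatorname{cl}\operatorname{cone}(F(M)+C-y_0)$$
is a closed convex cone. Let $B$ be a compact convex base of $C$ (Remark 1). By (iii), $-B$ misses $N$, so $\sup_{-B}\nu<\inf_N\nu$ for some $\nu\in Y^*$. The infimum is $0$ because $N$ is a cone. Thus $\nu\in C^{+i}$ and
$$\nu(y-y_0)\ge0\qquad\text{for all }y\in F(M)+C.\tag{2}$$

By (iv), $M=E$. So (2) shows that $\lambda(y,z):=\nu(y)$ satisfies Proposition 1(a) at $(x_0,y_0,z_0)$. By (b), $(x_0,y_0,z_0,\nu,0)$ is feasible for (DSOP).

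If a feasible solution $(\tilde x,\tilde y,\tilde z,\nu',\omega')$ had $\tilde y-y_0\in C\setminus\{0\}$, then $\nu'(\tilde y)>\nu'(y_0)$, contrary to Theorem 1. Hence $(x_0,y_0,z_0,\nu,0)$ is maximal. $\square$

Our conditions (i)–(iv) are conditions (i), (iii), (iv) and (v) of [1, Theorem 3], so that theorem follows. Its remaining hypothesis, the weak domination property of the nonempty sets $P(u)$ at $(x_0,y_0,z_0)$, was not needed.

**Remark 3.** The method does not depend on the restrictive condition (iv). Replace it by the Slater condition that some $(\hat x,\hat y,\hat z)\in\operatorname{gr}H$ has $\hat z\in-\operatorname{int}D$. Then Theorem 2 still holds, except that $\omega$ may have to be nonzero.

Indeed, (2) was obtained without (iv). It shows that the convex set $\{(\nu(y-y_0),z)\mid(x,y,z)\in A\}$ misses the open convex cone $(-\infty,0)\times(-\operatorname{int}D)$. Separating these sets gives a nonzero pair $(\alpha,\omega)\in\mathbb R_+\times D^+$ with
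$$\alpha\nu(y-y_0)+\omega(z)\ge0\qquad\text{for all }(x,y,z)\in A.$$
The Slater point excludes $\alpha=0$, so we may take $\alpha=1$. Evaluation at $(x_0,y_0,z_0)$ gives $\omega(z_0)\ge0$, and hence $\omega(z_0)=0$ because $z_0\in-D$. Thus $(\nu,\omega)$ satisfies Proposition 1(a), and the proof ends as before.

**Theorem 3** (Converse Duality). *Let $E$ be convex and let $H$ be $K$-convex on $E$. If $(x_0,y_0,z_0,\nu,\omega)$ is feasible for (DSOP) and $z_0\in-D$, then $(x_0,y_0)$ is a Benson proper efficient solution of (SOP).*

**Proof.** The pair $(x_0,y_0)$ is feasible because $z_0\in-D$. By Theorem 1, $\nu\ge0$ on $F(M)-y_0$, hence on $\operatorname{cl}\operatorname{cone}(F(M)+C-y_0)$. On the other hand, $\nu<0$ on $-C\setminus\{0\}$. $\square$

Theorems 1 and 3 complement [1, Theorems 2 and 4] and do not contain them. Those results assume a weaker, star-shaped form of convexity, but also require weak domination and that $H$ be *decreasing along rays* at $\tilde x$. The latter means that
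$$H(\tilde x+t_1(x-\tilde x))\subseteq H(\tilde x+t_2(x-\tilde x))+K$$
whenever $x\in E$, $0\le t_1\le t_2$ and both arguments lie in $E$. The first example shows why [1, Theorem 2] cannot replace Theorem 1 in the proof of strong duality.

**Example 1.** Let $E=X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $F(x)=[x^2,\infty)$, $G(x)=[0,\infty)$ and $m=3$. At the origin,
$$A_t=\{(u,y,z)\mid ty\ge u^2,\ z\ge0\},\qquad T=\{0\}\times\mathbb R_+^2.$$
All five hypotheses of [1, Theorem 3] hold there. Since $x^2\to\infty$ along every ray, $H$ is not decreasing along rays at any point, so [1, Theorem 2] applies nowhere. Theorem 2 above shows that $(0,0,0,1,0)$ is maximal.

The second example shows that the convention in Remark 2 is necessary.

**Example 2.** Keep the same spaces and cones, let $F(x)=G(x)=[0,\infty)$ on $E=\mathbb R$, and let $m$ be arbitrary. At the origin $T=\mathbb R\times\mathbb R^2_+$, and all five hypotheses of [1, Theorem 3] hold. The graph point $(0,1,1)$ is interior to $A$, so there $T=\mathbb R^3$ and $\Theta=\emptyset$. If such points were admitted, $(0,1,1,1,0)$ would be dual feasible, its derivative constraint being vacuous. Its objective value is $1$, so no dual solution with objective value $y_0=0$ could be maximal.
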